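# A Predictor-Corrector Method of Polynomial Complexity for Pseudomonotone Equilibrium Problems with a Fixed Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable pseudomonotone equilibrium problems in a Hilbert space. The bifunction is convex, and possibly nonsmooth, in its second variable. It satisfies a Lipschitz-type condition and has bounded slopes on bounded sets. We access it only through approximate minimizers of proximal auxiliary problems, with objective error at most $E$ times the squared step length. Projections onto the feasible set are exact. For every fixed $E<1/2$ and small enough proximal parameters, a deterministic predictor-corrector method reaches residual $\eta$ in a number of steps that is polynomial in $1/\eta$ and independent of the dimension. For unconstrained Lipschitz pseudomonotone variational inequalities, it tolerates every relative operator error below one. The exponents are explicit but large. No dimension-free deterministic bound exists for $E\ge 1/2$. For any fixed $E>0$, none exists if pseudomonotonicity is assumed only with respect to the solution.

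## 1. Introduction

Equilibrium problems give a common form to convex programs, variational inequalities, and noncooperative games [1]. Most methods for them solve a sequence of convex subproblems, and these are seldom solved exactly. It is therefore important to know how much accuracy the subproblems need.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$, with $f(x,\cdot)$ convex and lower semicontinuous and $f(\cdot,y)$ upper semicontinuous on segments. The problem is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad \forall y\in C. \tag{EP}$$

We write $S$ for its solution set, $P_C$ for the projection onto $C$, and $B(x,r)$ for a closed ball. For $x\in H$ and $\alpha>0$, the auxiliary problem is to minimize

$$q_{\alpha,x}(y)=\alpha f(P_Cx,y)+\tfrac12\|y-x\|^2,\qquad y\in C. \tag{1}$$

Its minimizer is denoted by $p_\alpha(x)$. A point $x\in C$ solves (EP) exactly when its *residual* $\|x-p_\alpha(x)\|$ is zero. We call $x^+\in C$ an *$E$-step* at $(x,\alpha)$ if

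$$q_{\alpha,x}(x^+)\le \min_C q_{\alpha,x}+E\|x^+-x\|^2. \tag{2}$$

The method receives only the point $x^+$, which may be chosen adversarially subject to (2).

Methods built on auxiliary problems were developed by Flåm and Antipin [2] and Mastroeni [3]. Extragradient and bundle versions appear in [4, 5]. Bao, Huang, and Xia [6] studied a predictor-corrector scheme under imperfect foresight, in which the corrector's tolerance is proportional to the squared length of the predictor step. Their theorem assumes strong pseudomonotonicity with a sufficiently large modulus, and it limits the tolerance in terms of that modulus. Criterion (2) is the one-step form of their rule. We ask whether a fixed tolerance is enough, however small the modulus is, or even when there is no modulus.

Other results on inexactness leave this question open. Rockafellar [7] requires summable tolerances. Solodov and Svaiter [8] allow a constant tolerance, but their subproblem solver must also supply an element of an enlargement of the operator. Le, Mordukhovich, and Théra [9] treat nonsummable errors for monotone inclusions. The polynomial-time method of Anagnostides et al. [10] under the Minty condition uses accurate operator values.

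The closest result is that of Vasin et al. [11]. They consider an $L$-Lipschitz operator with $\langle F(x),x-x^*\rangle\ge m\|x-x^*\|^2$. They prove that the extragradient method converges linearly under relative errors of order $\sqrt{m/L}$, a tolerance that vanishes as the conditioning deteriorates.

Our contributions are as follows.

1. Under a Lipschitz-type condition and a slope bound, every $E<1/2$ admits a polynomial, dimension-free bound for pseudomonotone (EP), provided that $\alpha$ is small enough (Theorem 15). We know of no earlier bound of this kind for pseudomonotone problems.
2. For unconstrained Lipschitz pseudomonotone variational inequalities, every relative error $\theta<1$ is admissible. Under strong pseudomonotonicity, convergence is linear with polynomial dependence on the condition number (Theorem 18).
3. For deterministic methods, the threshold $E=1/2$ is exact (Proposition 19). In the class of [11], no such method has a dimension-free guarantee once the error exceeds a constant multiple of $\sqrt{m/L}$ (Proposition 20).

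The last statement shows that the usual argument, which compares each iterate only with a solution, cannot prove these theorems. Our proof compares the solutions of (EP) on different balls with one another.

We use the following standard notions. The bifunction $f$ is *pseudomonotone* if

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le 0\qquad\forall x,y\in C. \tag{3}$$

It is *strongly pseudomonotone* with modulus $m>0$ if the conclusion improves to $f(y,x)\le -m\|x-y\|^2$. Except in Proposition 20, we assume that $f$ is pseudomonotone and that $S\neq\emptyset$.

**Proposition 1** (see [12]). *If $K\subset C$ is nonempty, bounded, closed, and convex, then some $z\in K$ satisfies $f(z,y)\ge0$ for all $y\in K$. Moreover, $S=\{z\in C: f(y,z)\le0\ \forall y\in C\}$, so $S$ is closed and convex.*

*Proof.* The sets $K_y=\{x\in K:f(y,x)\le0\}$, $y\in K$, are weakly compact. Suppose that a convex combination $x$ of $y_1,\dots,y_k$ lies in none of the $K_{y_i}$. Then (3) gives $f(x,y_i)<0$ for every $i$, which contradicts convexity and $f(x,x)=0$. By Fan's lemma [13], compact sets with this covering property have a common point $z$.

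For $y\in K$ and $t\in(0,1]$, put $y_t=z+t(y-z)$. Then $0\le tf(y_t,y)+(1-t)f(y_t,z)$, so $f(y_t,y)\ge0$. Letting $t\downarrow0$ gives $f(z,y)\ge0$. This last argument with $K=C$, together with (3), proves the formula for $S$. ∎

Section 2 describes the method, and Section 3 proves the complexity bounds. Section 4 treats variational inequalities and the two impossibility results. Section 5 concludes.

## 2. Main Algorithm

We first record two elementary facts about the auxiliary problem.

**Lemma 2.** *Let $0\le E<1/2$ and $\theta=\sqrt{2E}$. Every $E$-step at $(x,\alpha)$ satisfies*

$$(1-\theta)\|x-x^+\|\le\|x-p_\alpha(x)\|\le(1+\theta)\|x-x^+\|. \tag{4}$$

*Furthermore, $\|x-p_{2\alpha}(x)\|\le2\|x-p_\alpha(x)\|$.*

*Proof.* Strong convexity of (1) and criterion (2) give $\|x^+-p_\alpha(x)\|\le\theta\|x^+-x\|$, which implies (4).

Put $g=x-p_\alpha(x)$ and $g'=x-p_{2\alpha}(x)$. Monotonicity of the subdifferential gives $\langle 2g-g',g'-g\rangle\ge0$. Hence $(\|g'\|-\|g\|)(\|g'\|-2\|g\|)\le0$. ∎

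Next we isolate what the method needs from a prediction. For $z\in H$, define

$$W(z)=\begin{cases}\{y\in C: f(z,y)\le0\},& z\in C,\\ \{y\in H:\operatorname{dist}(y,C)\le\operatorname{dist}(z,C)\},& z\notin C.\end{cases}$$

This set is convex and contains both $z$ and $S$. Moreover,

$$z'\in W(z)\quad\text{or}\quad z\in W(z')\qquad\forall z,z'\in H. \tag{5}$$

If both points lie in $C$, this follows from (3). Otherwise it follows by comparing their distances to $C$. One may read $W(z)$ as the set of points weakly preferred to $z$. This preference is complete but need not be transitive, as in consumer theory [14].

**Definition 3.** Let $\gamma\in(0,1]$ and $\rho>0$. A point $x^+\in B(x,\rho)$ is a *$(\gamma,\rho)$-prediction* at $x$ if

$$z\notin S\quad\text{and}\quad x^+\in W(z)\qquad\forall z\in B(x,\gamma\rho).$$

A *$(\gamma,\rho)$-predictor* is a procedure that, given $x\in H$, either returns such a point or halts the entire computation.

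The predictors constructed below halt only at approximate solutions. The task of the corrector is to force a halt. Set

$$\lambda=\frac{\gamma^2}{20},\qquad R_j=\frac{\rho}{(1-\lambda)^{j}},\qquad T(d,e)=\frac{d+e}{2}+\frac{\|e-d\|^2}{16}\,e. \tag{6}$$

**Algorithm 4** (the corrector $\mathrm{Cor}_j(w,d)$). The inputs are an integer $j\ge0$, a center $w\in H$, and a vector $d\in B(0,1)$.

*Step 1.* If $j=0$, call the predictor at $w$, obtain $w^+$, and return $(w-w^+)/\rho$.

*Step 2.* If $j\ge1$, perform the following pair of assignments eight times:

$$e\leftarrow\mathrm{Cor}_{j-1}(w-\lambda R_jd,\ d),\qquad d\leftarrow T(d,e).$$

*Step 3.* Return $d$.

**Algorithm 5** (the predictor-corrector method). Choose $x^0\in C$ and a $(\gamma,\rho)$-predictor.

*Step 1.* Set $j=0$.

*Step 2.* Run $\mathrm{Cor}_j(x^0,0)$. If the predictor halts during this run, stop with its output.

*Step 3.* Increase $j$ by one and go to Step 2.

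**Remark 6.** All directions stay in the unit ball. Indeed, if $\|d\|,\|e\|\le1$ and $h=\|e-d\|$, then

$$\|T(d,e)\|\le\sqrt{1-h^2/4}+h^2/16\le1.$$

Since $\lambda R_j=R_j-R_{j-1}$, a run of $\mathrm{Cor}_j(w,d)$ calls the predictor only in $B(w,R_j-\rho)$. It makes at most $8^j$ such calls and stores $O(j+1)$ vectors. The recursion has the shape of a multigrid cycle [15].

## 3. Convergence Analysis

We attach a unit vector to every ball by solving (EP) on that ball. Subproblems on balls are familiar from convex minimization [16]. Here they occur only in the proof.

An extra coordinate lets us include balls that meet $S$. We work in $\widetilde H=H\times\mathbb R$ and identify $x\in H$ with $(x,0)$. For $Z=(z,\zeta)$, put

$$\widetilde W(Z)=\begin{cases}W(z)\times\mathbb R,&z\notin S,\\ S\times(-\infty,\zeta],&z\in S.\end{cases}$$

Since $S\subset W(z)$ for every $z$, property (5) also holds for $\widetilde W$ on $\widetilde H$.

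**Definition 7.** Let $w\in H$ and $r>0$. A unit vector $u\in\widetilde H$ is a *normal* for $(w,r)$ if the point $Z=w-ru$ satisfies

$$\langle u,Y-Z\rangle\le0\qquad\forall Y\in\widetilde W(Z). \tag{7}$$

**Lemma 8.** *Every pair $(w,r)$ has a normal. If $\operatorname{dist}(w,S)\le r$, then one normal is*

$$u=\frac1r\Big(w-P_Sw,\ \sqrt{r^2-\operatorname{dist}(w,S)^2}\Big). \tag{8}$$

*Proof.* For the vector (8), inequality (7) follows from the characterization of $P_S$.

Suppose that $\operatorname{dist}(w,C)>r$. Take $u=(w-P_Cw)/\|w-P_Cw\|$ and $z=w-ru\notin C$. For $y\in W(z)$,

$$\langle u,y-P_Cw\rangle\le\operatorname{dist}(y,C)\le\operatorname{dist}(z,C)=\langle u,z-P_Cw\rangle,$$

which is (7).

In the remaining case, $K=C\cap B(w,r)$ is nonempty and disjoint from $S$. Take $z\in K$ from Proposition 1. Since $z\notin S$, some $y'\in C$ has $f(z,y')<0$. If a point $y\in W(z)$ satisfied $\|y-w\|<r$, a small move from $y$ toward $y'$ would give a point of $K$ at which $f(z,\cdot)<0$. This is impossible. Hence $\|z-w\|=r$, and $z$ is the point of the convex set $W(z)$ nearest to $w$. Therefore $u=(w-z)/r$ satisfies (7). ∎

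The next lemma turns pseudomonotonicity, which is a statement about signs, into a quadratic inequality.

**Lemma 9.** *Let $u$ and $u'$ be normals for $(w,r)$ and $(w',r')$. Then*

$$\langle u,w-w'\rangle\le r-r'\quad\Longrightarrow\quad\langle u',w-w'\rangle\le r-r'-\frac r2\|u-u'\|^2. \tag{9}$$

*In particular, the normal is unique and depends continuously on the radius.*

*Proof.* We may assume that $u\ne u'$. Put $Z=w-ru$ and $Z'=w'-r'u'$. The hypothesis gives

$$\langle u,Z'-Z\rangle\ge r'(1-\langle u,u'\rangle)>0.$$

By (7), $Z'\notin\widetilde W(Z)$. Hence $Z\in\widetilde W(Z')$, and (7) for $u'$ gives

$$\langle u',w-w'\rangle\le r\langle u,u'\rangle-r'=r-r'-\frac r2\|u-u'\|^2.$$

Taking $w'=w$ and $r'\le r$, we obtain $\|u-u'\|^2\le2(r-r')/r$. This proves the last assertion. ∎

We denote the normal by $u(w,r)$. For $0<\delta\le3$, put

$$s(\delta)=\gamma-2\lambda\delta,\qquad\text{so that}\qquad 0.7\gamma\le s(\delta)<\gamma. \tag{10}$$

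**Definition 10.** Let $\beta>0$. A pair $(d,e)$ of vectors in the unit ball of $H$ is *$\beta$-improving* at $(w,R)$ if, for every $\delta\in(0,3]$, the normal $u=u(w,s(\delta)R)$ satisfies

$$\langle u,e\rangle\le\gamma-\delta\quad\Longrightarrow\quad\langle u,e-d\rangle\ge\beta\delta. \tag{11}$$

In words, if the output $e$ misses the alignment $\gamma$ by at least $\delta$, then it has gained at least $\beta\delta$ over the input $d$.

The central estimate passes from one scale to the next without changing $\gamma$. It only reduces $\beta$, and repetition restores $\beta$. This is why errors do not accumulate over the levels.

**Lemma 11.** *If $(d,e)$ is $4$-improving at $(w-\lambda Rd,\ (1-\lambda)R)$, then $(d,T(d,e))$ is $\frac12$-improving at $(w,R)$.*

*Proof.* Write $\bar d=T(d,e)$. Fix $\delta\in(0,3]$, let $u=u(w,s(\delta)R)$, and assume that $\langle u,\bar d\rangle\le\gamma-\delta$. Put $G=\langle u,\bar d-d\rangle$. We must prove that $G\ge\delta/2$, so we may assume that $G<\delta$.

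Define

$$t_0=\frac{\delta-G}{2(1-\lambda)}.$$

Since $|G|\le2$ and $\lambda\le1/20$, we have $0<t_0<3$. For $t\in[t_0,3]$, let

$$u_t=u\big(w-\lambda Rd,\ s(t)(1-\lambda)R\big).$$

This vector is continuous in $t$, and $\langle u_3,e\rangle\ge-1>\gamma-3$. We may therefore fix the smallest $t\in[t_0,3]$ for which

$$\langle u_t,e\rangle\ge\gamma-t. \tag{12}$$

Set $G'=\langle u_t,e-d\rangle$ and $\nu=\|u-u_t\|$.

We first compare the two balls. Their centers differ by $\lambda Rd$. Their radii differ by

$$s(\delta)R-s(t)(1-\lambda)R=\lambda Rb,\qquad b=\gamma-2\delta+2(1-\lambda)t.$$

Because $t\ge t_0$, we have $b\ge\gamma-\delta-G\ge\langle u,d\rangle$. Thus Lemma 9 applies. With (6) and (10), it gives

$$\langle u_t,d\rangle\le b-\frac{s(\delta)}{2\lambda}\nu^2\le b-\frac7\gamma\nu^2.$$

Subtracting this from (12) yields

$$G'\ge2\delta-3t+\frac7\gamma\nu^2. \tag{13}$$

We next compare $G$ with $G'$. Let $h=\|e-d\|\le2$. Then $\|\bar d-d\|\le h/2+h^2/16\le5h/8$. Using (12) and then minimizing over $h$, we obtain

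$$\begin{aligned}G&\ge\langle u_t,\bar d-d\rangle-\tfrac58\nu h\\&\ge\frac{G'}2-\frac t4+\frac{\gamma h^2}{16}-\frac58\nu h\\&\ge\frac{G'}2-\frac t4-\frac{25}{16\gamma}\nu^2.\end{aligned}\tag{14}$$

Suppose that $t=t_0$. Then (13) and (14) give $G\ge\delta-\frac74t_0$, that is,

$$\delta-G\le\frac{7}{8(1-\lambda)}(\delta-G).$$

This is impossible, because $\delta-G>0$ and $\lambda<1/8$.

Hence $t>t_0$, and by continuity equality holds in (12). The hypothesis on $(d,e)$ now gives $G'\ge4t$. Averaging this inequality with (13), we find

$$G'\ge\delta+\frac t2+\frac{7}{2\gamma}\nu^2.$$

Substituting in (14) gives $G\ge\delta/2$, since $7/4>25/16$. ∎

**Theorem 12.** *Let $D>0$ satisfy $\operatorname{dist}(x^0,S)\le D$. With any $(\gamma,\rho)$-predictor, Algorithm 5 halts after at most*

$$10\max\Big\{1,\frac{2D}{\gamma^2\rho}\Big\}^{42/\gamma^2} \tag{15}$$

*predictor calls. All of these calls are made in $B(x^0,3D/\gamma^2)$.*

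*Proof.* We claim that whenever $\mathrm{Cor}_j(w,d)$ returns a vector $e$, the pair $(d,e)$ is $4$-improving at $(w,R_j)$.

Let $j=0$, let $u=u(w,s(\delta)\rho)$, and write $Z=w-s(\delta)\rho u=(z,\zeta)$. Then $z\in B(w,\gamma\rho)$, so Definition 3 gives $w^+\in\widetilde W(Z)$. By (7),

$$\langle u,e\rangle\ge s(\delta)>\gamma-\delta.$$

The premise of (11) never holds, which proves the claim for $j=0$.

Let $j\ge1$, and let $d_0=d,d_1,\dots,d_8=e$ be the successive directions in Step 2 of Algorithm 4. By induction and Lemma 11, each pair $(d_{i-1},d_i)$ is $\frac12$-improving at $(w,R_j)$. Fix $\delta$ and $u=u(w,s(\delta)R_j)$. If $\langle u,d_i\rangle\le\gamma-\delta$, then

$$\langle u,d_{i-1}\rangle\le\langle u,d_i\rangle-\delta/2\le\gamma-\delta.$$

Applying this for $i=8,\dots,1$ shows that $\langle u,e\rangle\le\gamma-\delta$ implies $\langle u,e-d\rangle\ge4\delta$. The claim follows.

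Let $J\ge0$ be the least integer with $R_J\ge2D/\gamma^2$. Suppose that $\mathrm{Cor}_J(x^0,0)$ returns a vector $e$ without a halt. Take $\delta=\gamma/4$, $r=s(\delta)R_J$, and $u=u(x^0,r)$. By (10), $r\ge1.4D/\gamma>D$. Thus $u$ is given by (8), and

$$\langle u,e\rangle\le D/r\le\tfrac57\gamma<\gamma-\delta.$$

The claim with $d=0$ then gives $\langle u,e\rangle\ge4\delta=\gamma$, a contradiction. So the algorithm halts at some level $j\le J$.

Let $\Lambda$ be the maximum in (15). Then $J\le1+(\ln\Lambda)/\lambda$, and the number of calls is at most

$$\sum_{j=0}^J8^j\le\tfrac{64}{7}\Lambda^{(20\ln8)/\gamma^2}\le10\Lambda^{42/\gamma^2}.$$

If $J=0$, the only call is at $x^0$. Otherwise $R_J\le2D/((1-\lambda)\gamma^2)\le3D/\gamma^2$, and Remark 6 locates the calls. ∎

It remains to build a predictor from $E$-steps.

**Assumption 13.**

(i) There are $c_1,c_2\ge0$ such that, for all $x,y,z\in C$,

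$$f(x,z)-f(y,z)-f(x,y)\le c_1\|x-y\|^2+c_2\|z-y\|^2.$$

(ii) Every bounded set $K\subset C$ has a *slope bound* $M>0$. This means that $f(x,y)\ge-M\|y-x\|$ for all $x\in K$ and $y\in C$.

(iii) The numbers $E\ge0$ and $\alpha>0$ satisfy $E+\alpha(c_1+c_2)<1/2$.

Condition (i) is the Lipschitz-type condition of [3, 4, 6]. Condition (ii) holds if $f(x,\cdot)$ has subgradients at $x$ that stay bounded on bounded sets. For any $E<1/2$, condition (iii) holds when $\alpha$ is small.

By (iii), we can fix $\tau\in(0,1)$ such that

$$2E+2\alpha c_1+2\alpha c_2(1+\tau)^2+\tau^2<1. \tag{16}$$

For a target residual $\eta>0$, set

$$\theta=\sqrt{2E},\qquad\gamma=\frac{\tau(1-\theta)}{2(1+\theta)},\qquad\rho=\frac\eta3. \tag{17}$$

**Algorithm 14** (the predictor for (EP), with stopping criterion). The input is $x\in H$.

*Step 1.* Compute $\hat x=P_Cx$. If $\|x-\hat x\|>\gamma\rho$, return $x-\gamma\rho(x-\hat x)/\|x-\hat x\|$.

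*Step 2.* For $i=0,1,\dots$, obtain an $E$-step $x_i^+$ at $(x,2^{-i}\alpha)$, until $\|x_i^+-x\|\le\rho$.

*Step 3.* If $i=0$, halt with output $\hat x$. Otherwise return $x_i^+$.

We write $\log_2^+t=\max\{0,\log_2t\}$.

**Theorem 15.** *Let $f$ be pseudomonotone, let Assumption 13 hold, and let $D>0$ satisfy $\operatorname{dist}(x^0,S)\le D$. Let $M$ be a slope bound for $C\cap B(x^0,3D/\gamma^2)$. However the $E$-steps are chosen, Algorithm 5 with the predictor of Algorithm 14 outputs a point $\hat x\in C$ with*

$$\|\hat x-p_\alpha(\hat x)\|\le\eta.$$

*The number of $E$-steps and the number of projections are each at most*

$$10\max\Big\{1,\frac{6D}{\gamma^2\eta}\Big\}^{42/\gamma^2}\Big(2+\log_2^+\frac{6\alpha M}{(1-\theta)\eta}\Big). \tag{18}$$

*Proof.* We first bound the loop in Step 2. Let $M$ be a slope bound at $\hat x$, and put $a=2^{-i}\alpha$ and $p=p_a(x)$. Strong convexity and the projection inequality give

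$$\tfrac12\|\hat x-x\|^2\ge q_{a,x}(p)+\tfrac12\|\hat x-p\|^2\ge-aM\|p-\hat x\|+\tfrac12\|\hat x-x\|^2+\|p-\hat x\|^2.$$

Hence $\|p-\hat x\|\le aM$. By (4),

$$\|x_i^+-x\|\le\frac{\gamma\rho+aM}{1-\theta}.$$

Since $\gamma\le(1-\theta)/2$, the loop ends at the latest when $aM\le(1-\theta)\rho/2$. This gives the last factor in (18).

We next check that every returned point is a $(\gamma,\rho)$-prediction. In Step 1, the ball $B(x,\gamma\rho)$ misses $C$, and the returned point minimizes the distance to $C$ over that ball. So Definition 3 holds.

Suppose that Step 3 returns $x^+=x_i^+$. Put $\ell=\|x^+-x\|\le\rho$ and $a=2^{-i}\alpha$. The preceding step had length greater than $\rho$, so Lemma 2 gives

$$\ell\ge\frac{\|x-p_{2a}(x)\|}{2(1+\theta)}>\frac{(1-\theta)\rho}{2(1+\theta)}=\frac{\gamma\rho}{\tau}.$$

Let $z\in B(x,\gamma\rho)$. If $z\notin C$, then $z\notin S$ and $x^+\in C\subset W(z)$.

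Now let $z\in C$. We have $\|z-x\|\le\tau\ell$, $\|z-x^+\|\le(1+\tau)\ell$, and $\|\hat x-x^+\|\le\ell$. Criterion (2) gives

$$2a\big(f(\hat x,z)-f(\hat x,x^+)\big)\ge(1-2E-\tau^2)\ell^2.$$

By Assumption 13(i), $a\le\alpha$, and (16),

$$2af(x^+,z)\ge\big(1-2E-\tau^2-2\alpha c_1-2\alpha c_2(1+\tau)^2\big)\ell^2>0.$$

Proposition 1 shows that $z\notin S$, and (3) shows that $x^+\in W(z)$.

Thus Algorithm 14 is a $(\gamma,\rho)$-predictor, and Theorem 12 applies. Since $x^0\in C$, the projections of all queried points lie in $C\cap B(x^0,3D/\gamma^2)$. This proves (18).

At the halt, (4) gives $\|x-p_\alpha(x)\|\le2\rho$, and hence $\|\hat x-p_\alpha(x)\|\le2\rho$. The points $p_\alpha(x)$ and $p_\alpha(\hat x)$ are proximal points of the same convex function. Therefore

$$\|p_\alpha(x)-p_\alpha(\hat x)\|\le\|x-\hat x\|\le\rho.$$

The residual of $\hat x$ is at most $3\rho=\eta$. ∎

**Remark 16.** The output is $\Delta$-stationary in the sense of [5, 6], with $\Delta=\eta\max\{M,1/\alpha\}$. Indeed, put $p=p_\alpha(\hat x)$ and $\xi=(\hat x-p)/\alpha$. Then $\|\xi\|\le\Delta$, and the optimality of $p$ gives

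$$f(\hat x,y)\ge f(\hat x,p)+\langle\xi,y-p\rangle\ge\langle\xi,y-\hat x\rangle-\Delta\qquad\forall y\in C.$$

Under strong pseudomonotonicity, restarts give geometric convergence. The modulus need not be large, and the method need not know it.

**Theorem 17.** *Let Assumption 13 hold, and let $f$ be strongly pseudomonotone with modulus $m$ and solution $x^*$. Put $\kappa=\max\{1,1/(\alpha m)\}$. Choose $\eta_0>0$ at least as large as the residual of $x^0\in C$, and set $\eta_k=2^{-k}\eta_0$. Let $x^{k+1}$ be the output of the method of Theorem 15, started at $x^k$ with target $\eta_{k+1}$. Then*

$$\|x^k-x^*\|\le4\kappa\eta_0\,2^{-k}.$$

*If $M$ is a slope bound for $C\cap B(x^*,16\kappa\eta_0/\gamma^2)$, the computation of $x^{k+1}$ from $x^k$ takes at most*

$$10\Big(\frac{48\kappa}{\gamma^2}\Big)^{42/\gamma^2}\Big(2+\log_2^+\frac{6\alpha M}{(1-\theta)\eta_{k+1}}\Big)$$

*$E$-steps.*

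*Proof.* Let $x\in C$, $p=p_\alpha(x)$, and $g=x-p$. Put $y=p+(x^*-p)/\kappa$ and $h=\|y-p\|$. Convexity and strong pseudomonotonicity give

$$\alpha f(p,y)\le\frac\alpha\kappa f(p,x^*)\le-\alpha m\kappa h^2\le-h^2.$$

The optimality of $p$, Assumption 13(i), and $\alpha c_1,\alpha c_2\le1/2$ give

$$\alpha f(p,y)\ge-\|g\|h-\tfrac12\|g\|^2-\tfrac12h^2.$$

Hence $h\le(1+\sqrt2)\|g\|$, and so

$$\|x-x^*\|\le\|g\|+\kappa h\le4\kappa\|x-p_\alpha(x)\|.$$

Now apply Theorem 15 at $x^k$ with $D=4\kappa\eta_k$. The ball $B(x^k,3D/\gamma^2)$ lies in $B(x^*,16\kappa\eta_0/\gamma^2)$, so $M$ is a valid slope bound. ∎

## 4. Application to Variational Inequality Problems

For an operator $F:C\to H$, the choice $f(x,y)=\langle F(x),y-x\rangle$ turns (EP) into the problem

$$\text{find }x^*\in C\text{ such that }\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in C. \tag{VIP}$$

We call $F$ pseudomonotone, or strongly pseudomonotone, when this $f$ is. If $F$ is $L$-Lipschitz, then Assumption 13(i) holds with $c_1=c_2=L/2$, and (ii) holds as well. Condition (iii) becomes $E+\alpha L<1/2$.

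For the rest of this section, let $C=H$. With $v=x-x^+$, criterion (2) then reads

$$\|v-\alpha F(x)\|\le\sqrt{2E}\,\|v\|. \tag{19}$$

Steps can now be rescaled freely, so no backtracking is needed. We state the result in the error model of [11], where a query at $x$ returns any vector $\widetilde F(x)$ with

$$\|\widetilde F(x)-F(x)\|\le\theta\|F(x)\|. \tag{20}$$

**Theorem 18.** *Let $F:H\to H$ be pseudomonotone and $L$-Lipschitz, with a zero in $B(x^0,D)$, where $L,D>0$. Let $0\le\theta<1$ and $\eta>0$. A deterministic method finds $x$ with $\|F(x)\|\le\eta$ after at most*

$$10\max\Big\{1,\frac{113LD}{(1-\theta)^2\eta}\Big\}^{50/(1-\theta^2)}$$

*queries of type (20). If $F$ is strongly pseudomonotone with modulus $m\le L$, and $\eta_0>\eta$ satisfies $\|F(x^0)\|\le\eta_0$, then*

$$10\Big(\frac{226L}{(1-\theta)^2m}\Big)^{50/(1-\theta^2)}\Big\lceil\log_2\frac{\eta_0}{\eta}\Big\rceil$$

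*queries suffice.*

*Proof.* Set $\gamma=\frac{12}{13}\sqrt{1-\theta^2}$ and $\rho=(1-\theta)\eta/(48L)$. At a point $x$, the predictor makes one query. If $\|\widetilde F(x)\|\le(1-\theta)\eta$, it halts with output $x$, and then $\|F(x)\|\le\eta$. Otherwise it returns

$$x^+=x-\rho\,\widetilde F(x)/\|\widetilde F(x)\|.$$

In the second case, $\|F(x)\|>(1-\theta)\eta/2=24L\rho$. Squaring (20) gives

$$2\langle F(x),\widetilde F(x)\rangle\ge\|\widetilde F(x)\|^2+(1-\theta^2)\|F(x)\|^2\ge2\sqrt{1-\theta^2}\,\|F(x)\|\,\|\widetilde F(x)\|.$$

For $z\in B(x,\gamma\rho)$ we have $\|z-x^+\|\le2\rho$, and therefore

$$\langle F(z),z-x^+\rangle\ge\Big(\frac{13}{12}\gamma-\gamma\Big)\rho\|F(x)\|-2L\gamma\rho^2>0.$$

Thus $z\notin S$ and $x^+\in W(z)$. The first bound follows from Theorem 12.

Under strong pseudomonotonicity, $\|x-x^*\|\le\|F(x)\|/m$. Restart the method with targets $\eta_{k+1}=\eta_k/2$, and apply the first bound with $D=\eta_k/m$. ∎

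We finish by showing that two of the hypotheses cannot be relaxed. Both proofs hide the solution in a direction that has not been queried, in the manner of Nemirovski and Yudin [17].

**Proposition 19.** *Let $H=\ell^2$, $E\ge1/2$, and $N\ge1$. For every deterministic method using at most $N$ $E$-steps, there are a unit vector $x^*$ and valid answers for $F(x)=x-x^*$ such that the output $\hat x$ satisfies $\|F(\hat x)\|\ge\sqrt3/2$.*

*Proof.* We may assume that exactly $N$ queries $(x_k,\alpha_k)$ are made. At the $k$th query, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. Put $b_k=(e_1+\dots+e_k)/(2\sqrt N)$. Then $b_k\neq x_k$, and we answer with $x_k-v_k$, where

$$v_k=\alpha_k(1+\|x_k\|)^2\,\frac{x_k-b_k}{\|x_k-b_k\|^2}.$$

At the end, choose a unit vector $e$ orthogonal to $\hat x$ and to all $x_k$ and $e_k$. Set $x^*=b_N+\frac{\sqrt3}2e$.

Since $x^*-b_k$ is orthogonal to $x_k-b_k$,

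$$\langle v_k,F(x_k)\rangle=\alpha_k(1+\|x_k\|)^2\ge\alpha_k\|F(x_k)\|^2.$$

This implies (19). Finally, $\|F(\hat x)\|\ge|\langle\hat x-x^*,e\rangle|=\sqrt3/2$. ∎

**Proposition 20.** *There is an absolute constant $K$ with the following property. Let $H=\ell^2\times\ell^2$, $0<\theta<1$, and $N\ge1$. For every deterministic method using at most $N$ queries of type (20), there are a $(K/\theta)$-Lipschitz operator $F$ and a unit vector $x^*$ with $F(x^*)=0$ and*

$$\langle F(x),x-x^*\rangle\ge\frac\theta4\|x-x^*\|^2\qquad\forall x\in H, \tag{21}$$

*such that, for some valid answers, the output is at distance at least $1$ from $x^*$. The same holds for $E$-steps with $E=\theta^2/2$.*

*Proof.* By [18], there is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere. Extend it by $y\mapsto y/\|y\|$ outside the ball. This gives a Lipschitz map $Q$ on $\ell^2$ with $\|Q(y)\|=1$ and $\langle Q(y),y\rangle\ge-1$.

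For $x=(x_1,x_2)$, define

$$A(x)=\big(Q(16x_1/\theta),\,0\big),\qquad V(x)=A(x)+\tfrac\theta2x.$$

Then $\langle A(x),x\rangle\ge-\theta/16$ and $\|V(x)\|\ge\langle V(x),A(x)\rangle\ge1/2$.

Answer each query with $V(x)$, or with $x-\alpha V(x)$ in the case of $E$-steps. Then choose a unit vector $x^*=(0,e)$ orthogonal to all queried points and to the output. Put $\chi(t)=\min\{1,\max\{0,1-2t\}\}$ and

$$F(x)=\chi(\langle x,x^*\rangle)A(x)+\tfrac\theta2(x-x^*).$$

This operator vanishes at $x^*$ and is $(K/\theta)$-Lipschitz for an absolute constant $K$. Wherever the factor $\chi$ is nonzero, $\|x-x^*\|\ge1/2$. Hence

$$\chi(\langle x,x^*\rangle)\langle A(x),x-x^*\rangle\ge-\tfrac\theta4\|x-x^*\|^2,$$

which proves (21).

At each queried point, $F(x)=V(x)-\frac\theta2x^*$, and $V(x)$ is orthogonal to $x^*$. Therefore

$$\|V(x)-F(x)\|=\theta/2\le\theta\|V(x)\|\le\theta\|F(x)\|.$$

The answers are valid in both models. The output is orthogonal to $x^*$, so its distance from $x^*$ is at least $1$. ∎

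The operators in Proposition 20 have condition number $O(\theta^{-2})$. Thus the tolerance of order $\sqrt{m/L}$ in [11] is, up to a constant factor, the largest for which a deterministic method has a dimension-free guarantee on that class. Theorem 18 shows that pseudomonotonicity between all pairs of points raises the threshold to one.

## 5. Conclusions

For solvable pseudomonotone equilibrium problems that satisfy Assumption 13, the relative accuracy of the auxiliary problems need not increase with the condition number or with the target precision. Any fixed $E<1/2$ gives polynomial, dimension-free complexity when the proximal parameter is small enough. This threshold is exact for deterministic methods.

The exponent $42/\gamma^2$ is large, and we do not claim that it is optimal or that the method is practical. Fixed relative errors are known to worsen the exponent even in convex minimization [19], and the best exponent for pseudomonotone problems remains open. For constrained or nonsmooth problems, our proof uses the objective-value criterion (2). We have not treated the weaker criterion $\|x^+-p_\alpha(x)\|\le\theta\|x^+-x\|$ in that setting.
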